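# Locally Farkas-Minkowski Descriptions with Few Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A differentiable inequality system is *locally Farkas-Minkowski* (LFM) if, at each solution, the active gradients generate the polar of the tangent cone. This property makes the Karush-Kuhn-Tucker condition necessary for optimality. Consider a compact subset of $\mathbb R^n$, $n\ge2$, defined by $f$ polynomial inequalities with linearly independent active gradients. We prove that it is the solution set of an LFM system of $n(n+1)/2$ polynomial inequalities, however large $f$ is, and that this number cannot be lowered, even for convex sets. Two stronger constraint qualifications admit no bound in terms of $n$ alone. In the worst case, Lipschitz error bounds require a number of polynomials of order $\log f$, and the Mangasarian-Fromovitz qualification requires $f$. For each full-dimensional polytope, the three minimal numbers are determined, up to one inequality, by the face lattice. We also characterize the full-dimensional quasi-polyhedral sets that have a finite analytic LFM description.

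**Key Words:** locally Farkas-Minkowski systems, constraint qualifications, polynomial inequalities, polytopes, quasi-polyhedral sets.

**AMS subject classification:** 14P10, 52B11, 90C34, 90C46.

## 1 Introduction

Our subject is the number of inequalities that a system $\sigma=\{g_t(x)\ge0,\ t\in T\}$ in $\mathbb R^n$ must have when both its solution set and its optimality conditions are prescribed. Much is known when only the solution set matters. Bröcker (1991) and Scheiderer (1989) proved that any finite polynomial system can be replaced by $n(n+1)/2$ polynomial inequalities. Grötschel and Henk (2003) and Bosse et al. (2005) gave constructions for polytopes, partly with a view to using nonlinear programming on polytopes with many facets. It is now known that $n$ polynomials suffice for simple polytopes (Averkov and Henk (2011)) and for all polytopes (Averkov and Bröcker (2012)). By a theorem of Averkov (2008), $n$ polynomials also suffice for every *regular* polynomial system with a compact solution set. Here regular means that the active gradients are linearly independent at each solution.

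The Karush-Kuhn-Tucker (KKT) condition, however, depends on the inequalities chosen; see Lasserre (2010) for convex sets with nonconvex descriptions. Puente and Vera de Serio (1999) introduced the locally Farkas-Minkowski (LFM) linear systems as the widest class for which this condition characterizes optimality, and they proposed them as the natural representations of closed convex sets. For quasi-polyhedral sets these are the locally polyhedral systems of Anderson et al. (1998). For finite differentiable systems, the equality that defines the LFM property is the qualification of Guignard (1969), which is the weakest possible one (Gould and Tolle (1971)). Short polynomial descriptions need not have this property. In fact, no two polynomial inequalities form an LFM description of a triangle.

In this paper we determine the cost of keeping the KKT condition, which to our knowledge has not been studied. For regular systems of $f$ polynomial inequalities with a compact solution set, $n(n+1)/2$ polynomials always give an LFM description (Theorem 3.2), and some convex sets need that many (Theorem 4.2). Thus the Bröcker-Scheiderer number is exact in a class of sets for which $n$ polynomials would otherwise suffice. In the same class, the worst-case number has order $\log f$ if Lipschitz error bounds are required, and it equals $f$ if the Mangasarian-Fromovitz qualification is required. For polytopes we obtain combinatorial formulas, exact up to one inequality. For simple polytopes the worst case of the LFM number is quadratic in $n$, although we determine its leading constant only within a factor of two. All these obstructions come from analytic continuation: for a regular system, $n$ functions of class $C^\infty$ give all three properties.

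Grouping the constraints by the dimension of the faces, and absorbing a localizing polynomial at the vertices, are ideas from the papers on polynomial descriptions cited above. The new ingredient is a graph whose colorings correspond to the LFM descriptions.

Section 2 fixes the notation. Section 3 introduces the graph and constructs the short descriptions. Section 4 contains the lower bounds, the formulas and the $C^\infty$ case. Section 5 applies the results to linear semi-infinite programming.

## 2 Preliminaries and Notation

Throughout, $n\ge2$, all functions are defined and of class $C^1$ on $\mathbb R^n$, and all systems are consistent. The solution set of $\sigma=\{g_t\ge0,\ t\in T\}$ is $F=F(\sigma)$. For $x\in F$, the *active set* and the *active cone* are
$$T(x)=\{t\in T: g_t(x)=0\},\qquad A(\sigma,x)=\operatorname{cone}\{\nabla g_t(x),\ t\in T(x)\}.$$
We also write
$$\mathcal S(\sigma)=\{T(x):x\in F\},\quad X_S=\{x\in F:T(x)=S\},\quad F_t=\{x\in F:g_t(x)=0\}.$$

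Let $D(F,x)$ be the contingent cone of $F$ at $x$, and let $D(F,x)^o$ be its positive polar. The inclusion $A(\sigma,x)\subset D(F,x)^o$ always holds. The system is *LFM* if equality holds at every $x\in F$. The KKT condition at $x$ says that the gradient of the objective belongs to $A(\sigma,x)$. Hence two systems with the same solution set and the same active cones have the same KKT points for every objective.

A *description* of $F$ of size $m$ is a system $\tau=\{h_a\ge0,\ a=1,\dots,m\}$ with $F(\tau)=F$. It is a *local description* if $F(\tau)\cap U=F$ for some open set $U\supset F$. Properties of a local description are only required at the points of $F$.

We say that $\tau$ *has error bounds* if each point of $F$ has a neighborhood on which, for some constant $\kappa$,
$$\operatorname{dist}(x,F)\le\kappa\max\{0,-h_1(x),\dots,-h_m(x)\}.$$
It satisfies the *Mangasarian-Fromovitz qualification* (MFCQ) if for each $x\in F$ there is $u$ with $\nabla h_a(x)'u>0$ for all active $a$. It is standard that MFCQ implies error bounds (Robinson (1976)), and that error bounds imply the LFM property.

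A system is *regular* if it is finite, of class $C^\infty$, and its active gradients are linearly independent at each $x\in F$. Then $\mathcal S(\sigma)$ is closed under taking subsets, and each nonempty $X_S$ is a manifold of dimension $n-|S|$.

A set is *quasi-polyhedral* if its nonempty intersections with polytopes are polytopes (Klee (1959)). The facets of a full-dimensional quasi-polyhedral set $F\neq\mathbb R^n$ form a locally finite family. The *facet system* of $F$ has one linear inequality for each facet, and its nonempty sets $X_S$ are the relative interiors of the faces. We denote by $\Delta(F)$ the supremum of the number of facets through a point. A polytope is simple if, and only if, its facet system is regular.

Regular systems and facet systems share the following elementary properties. Near each $x\in F$, the set $F$ is defined by the constraints active at $x$, and these satisfy MFCQ. The cone $A(\sigma,x)=D(F,x)^o$ is pointed, and the active gradients span distinct extreme rays of it. In particular, no two of them are parallel. Finally, $F_t=\operatorname{cl}X_{\{t\}}$.

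**Lemma 2.1.** *Let $\sigma$ be a regular system or a facet system, and let $\tau$ be an LFM local description of $F$. For any $x\in F$ and $t\in T(x)$, there is $a$ such that $h_a(x)=0$ and $\nabla h_a(x)$ is a positive multiple of $\nabla g_t(x)$. In particular, $\tau$ has size at least $|T(x)|$.*

*Proof.* We have $A(\tau,x)=A(\sigma,x)$, and each extreme ray of a finitely generated cone contains a nonzero generator. □

**Lemma 2.2.** *Let $F$ be compact and let $U\supset F$ be open. There is a polynomial $q\ge0$ such that $q<1$ on $F$ and $q(x)\ge2+\|x\|^2$ for $x\notin U$.*

*Proof.* Take $R$ with $\|x\|<R$ on $F$. By the Stone-Weierstrass theorem there is a polynomial $p$ with $|p|\le1/2$ on $F$ and $p^2\ge2+4R^2$ on $\{x\notin U:\|x\|\le2R\}$. Then $q=p^2+(\|x\|^2/R^2)^M$ has the required properties for large $M$. □

Adding the inequality $1-q\ge0$, which is inactive on $F$, turns a local description of a compact set into a description. It preserves the active cones, the error bounds and MFCQ.

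## 3 Short Locally Farkas-Minkowski Descriptions

We shall assign each active constraint, on each set $X_S$, to one new inequality. The following graph records the assignments that are incompatible.

**Definition 3.1.** Let $\mathcal S$ be a family of finite subsets of $T$. A *marked set* is a pair $(S,t)$ with $t\in S\in\mathcal S$. Two marked sets $(S,t)$ and $(S',t')$ are *adjacent* if $t\ne t'$ and one of $S,S'$ contains the other, equality being allowed. The chromatic number of this graph is denoted by $\chi(\mathcal S)$.

The second part of the next lemma adapts the usual Ramsey argument for shift graphs.

**Lemma 3.1.** *(i) If all the members of $\mathcal S$ have at most $k$ elements, then $\chi(\mathcal S)\le k(k+1)/2$.*

*(ii) Let $B_1,\dots,B_L$ be disjoint sets of $b$ elements each, such that every union of at most $k$ of them belongs to $\mathcal S$. If $L$ is large enough in terms of $b$ and $k$, then $\chi(\mathcal S)\ge bk(k+1)/2$.*

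*Proof.* (i) Order $T$, and give $(S,t)$ the color $(|S|,p)$, where $t$ is the $p$-th element of $S$. Nested sets of the same size are equal, so this coloring is proper.

(ii) Suppose that there is a proper coloring with fewer than $bk(k+1)/2$ colors. Order $\bigcup_iB_i$ so that $B_1<B_2<\cdots$, and put $B_I=\bigcup_{i\in I}B_i$. Assign to each $I$ with $1\le|I|\le k$ the ordered list of the colors of $(B_I,t)$, $t\in B_I$. By $k$ applications of Ramsey's theorem, there is a set $J$ of $k$ indices such that, for $I\subset J$, this list depends only on $r=|I|$. Call its entries $c(r,p)$, $1\le p\le rb$.

Entries with the same $r$ are distinct. Let $r<r'$, and take $I'\subset J$ with $r'$ elements. Let $I$ consist of either the first $r$ or the last $r$ elements of $I'$. The $p$-th element of $B_I$ has position $p$ in $B_{I'}$ in the first case, and position $p+(r'-r)b$ in the second. Given $p'$, one of these positions differs from $p'$, so $c(r,p)\ne c(r',p')$. We have found $bk(k+1)/2$ distinct colors, a contradiction. □

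In view of Section 5, the construction is given for some infinite systems as well. Call $\sigma$ *summable* if $T$ is at most countable, the $g_t$ are real on $\mathbb R^n$ and extend to entire functions, and $\sum_t|g_t-1|$ converges uniformly on compact subsets of $\mathbb C^n$. Every finite polynomial system is summable. In a summable system, the product of any subfamily of the $g_t$ is entire and vanishes only where some factor does. On a compact set, all these products have a common bound.

**Theorem 3.1.** *Let $\sigma$ be summable, and let $\mathcal S\supset\mathcal S(\sigma)$ be a family of subsets of $T$ with at most $k$ elements each, $k\ge1$. Assume either that $\mathcal S$ is closed under taking subsets, or that $\sigma$ is the facet system of a polytope. Let $c$ be a proper coloring of the marked sets with $m$ colors. Put $N=(2k)^k$ and*
$$W_S=\prod_{i\notin S}g_i^{2N},\qquad h_a=\sum_{c(S,t)=a}\lambda_{S,t}\,g_tW_S,\tag{3.1}$$
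*where the $\lambda_{S,t}$ are positive numbers with a finite sum. Then the $m$ inequalities $h_a\ge0$ form a local description $\tau$ of $F$, and $A(\tau,x)=A(\sigma,x)$ for all $x\in F$.*

*Proof.* The series in (3.1) converge locally uniformly in $\mathbb C^n$, so they can be differentiated term by term. All their terms are nonnegative on $F$. Hence $F\subset F(\tau)$. Since $c$ is proper,
$$c(S',t')=c(S,t)\ \text{ and }\ t'\ne t\quad\Longrightarrow\quad W_{S'}\text{ has a factor }g_i^{2N}\text{ with }i\in S.\tag{3.2}$$

*The active cones.* Let $x\in F$. If $h_a(x)=0$, every term $g_tW_S$ of $h_a$ vanishes at $x$. Either $W_S(x)=0$, and then the gradient of the term is zero because $W_S$ is a square, or $g_t(x)=0$, and then the gradient is $W_S(x)\nabla g_t(x)$. Thus $A(\tau,x)\subset A(\sigma,x)$.

Conversely, let $S=T(x)$, $t\in S$ and $a=c(S,t)$. By (3.2), the terms of $h_a$ with mark $t'\ne t$ vanish at $x$ together with their gradients. The terms with mark $t$ vanish at $x$, and their gradients are nonnegative multiples of $\nabla g_t(x)$. Since $W_S(x)>0$, it follows that $h_a(x)=0$ and that $\nabla h_a(x)$ is a positive multiple of $\nabla g_t(x)$.

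*The solution set.* Let $x_\nu\notin F$ converge to $\bar x\in F$. It is enough to show that some $h_a$ is negative along a subsequence.

Near $\bar x$, the $g_i$ with $i\notin T(\bar x)$ are positive, and their product is bounded away from zero. Passing to a subsequence, we may assume that a fixed $t\in T(\bar x)$ minimizes $g_i(x_\nu)$ over $i\in T$. Put $\delta_\nu=-g_t(x_\nu)$, so that $\delta_\nu>0$ and $\delta_\nu\to0$. We may also assume that the limits
$$\alpha_i=\lim_\nu\frac{\log|g_i(x_\nu)|}{\log\delta_\nu}\in[0,\infty],\qquad i\in T(\bar x),$$
exist, the quotient being $\infty$ when $g_i(x_\nu)=0$.

We have $\alpha_t=1$, and there are at most $k-1$ other indices. Hence one of the $k$ disjoint intervals
$$[\theta/(2k),\theta),\qquad \theta=1,\ (2k)^{-1},\ \dots,\ (2k)^{1-k},$$
contains no $\alpha_i$. Fix such a $\theta$, and put
$$S=\{i\in T(\bar x):\alpha_i\ge\theta\},\qquad \mu_\nu=\max_{i\in S}|g_i(x_\nu)|.$$
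Then $t\in S$ and $\mu_\nu\le\delta_\nu^{\theta-o(1)}$.

We claim that $S\in\mathcal S$. This is clear if $\mathcal S$ is closed under taking subsets. In the case of a polytope, consider the face $E=\{x\in F:g_i(x)=0,\ i\in S\}$, which contains $\bar x$. The point $x_\nu$ violates the linear system defining $E$ by at most $\mu_\nu$. By the error bound of Hoffman (1952), $\operatorname{dist}(x_\nu,E)=O(\mu_\nu)$. Therefore every $g_j$ that vanishes on $E$ has $\alpha_j\ge\theta$, that is, $j\in S$. So $S$ is the active set at the relative interior points of $E$, which proves the claim.

The sum of the $\alpha_i$ over $i\in T(\bar x)\setminus S$ is less than $\theta/2$. Hence $W_S(x_\nu)\ge\delta_\nu^{N\theta}$ for large $\nu$. Let $a=c(S,t)$. The terms of $h_a$ with mark $t$ are nonpositive at $x_\nu$. By (3.2), the remaining terms add up to $O(\mu_\nu^{2N})$. Thus
$$h_a(x_\nu)\le-\lambda_{S,t}\,\delta_\nu^{1+N\theta}+O(\mu_\nu^{2N}).\tag{3.3}$$
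Now $\mu_\nu^{2N}\le\delta_\nu^{2N\theta-o(1)}$ and $N\theta\ge2$. Therefore $h_a(x_\nu)<0$ for large $\nu$. □

Take for $\mathcal S$ the family of all subsets of $T$ with at most $k$ elements. Lemmas 3.1(i) and 2.2 then give the following result, which assumes no constraint qualification.

**Corollary 3.1.** *Let $\sigma$ be a finite polynomial system with a compact solution set and at most $k$ active constraints at each solution. Then $F$ has a polynomial description of size $k(k+1)/2+1$ with the same active cones.*

For regular systems and $k=n$, the additional inequality can be saved.

**Theorem 3.2.** *Let $\sigma$ be a regular polynomial system in $\mathbb R^n$ with a compact solution set $F$. Then $F$ has a description by $n(n+1)/2$ polynomial inequalities with the same active cones as $\sigma$. In particular, this description is LFM.*

*Proof.* Apply Theorem 3.1 with $\mathcal S=\mathcal S(\sigma)$, $k=n$ and the coloring of Lemma 3.1(i). Let $h$ be the polynomial of color $(n,1)$, which is zero if that color is unused. The set $V$ of the points of $F$ with $n$ active constraints is compact and discrete, hence finite. Put
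$$\varphi(x)=\prod_{v\in V}\|x-v\|^{2N}.$$

First replace $h$ by $h+\varphi$. The result is still a local description. Indeed, the color $(n,1)$ occurs in (3.3) only when $|S|=n$. In that case $\bar x\in V$, and the inverse function theorem gives $\|x_\nu-\bar x\|=O(\mu_\nu)$. Then $\varphi(x_\nu)=O(\mu_\nu^{2N})$, so (3.3) remains valid. Let $U$ be an open set for this local description, and let $q$ be given by Lemma 2.2.

Now replace $h+\varphi$ by
$$\tilde h=h+\varphi\,(1-q^M).$$
We have $\tilde h\ge0$ on $F$ and $\tilde h\le h+\varphi$ everywhere, so the solutions in $U$ are still the points of $F$. Outside $U$, the function $\varphi$ is bounded below by a positive constant and $q^M\ge(2+\|x\|^2)^M$. Hence $\tilde h<0$ outside $U$ for large $M$, and we have a description of $F$.

At the points of $V$, the polynomials $\tilde h$ and $h$ have the same value and gradient. On $F\setminus V$ the polynomial $\tilde h$ is positive, and the proof of Theorem 3.1 generates $A(\sigma,x)$ there without the color $(n,1)$. Thus the active cones are unchanged. □

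**Remark 3.1.** Some restriction on the active sets is unavoidable: by Lemma 2.1, a pyramid over an $f$-gon in $\mathbb R^3$ has no LFM description of size less than $f$. Compactness affects at most the constant. For any regular polynomial system, the union of the local description of Theorem 3.1 with a Bröcker-Scheiderer description is an LFM description of size $n(n+1)$.

## 4 Minimal Size of a Description

We now show that the colorings are forced, and we compare the LFM property with the two stronger qualifications. This requires two more invariants of a family $\mathcal S$.

Let $\psi(\mathcal S)$ be the least $m$ for which there are sets $C_t\subset\{1,\dots,m\}$, $t\in T$, with
$$C_t\not\subset\bigcup_{s\in S\setminus\{t\}}C_s\qquad\text{whenever }t\in S\in\mathcal S.\tag{4.1}$$
Let $\gamma(\mathcal S)$ be the least number of colors in a coloring of $T$ that is injective on each $S\in\mathcal S$.

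A regular polynomial system is called *rigid* if the following holds for every $S\in\mathcal S(\sigma)$ with $1\le|S|<n$:

(C) A polynomial that vanishes on a nonempty open subset of $X_S$ vanishes at every $x\in F$ with $T(x)\supset S$.

A facet system satisfies (C) for every active set $S$, and even for analytic functions. Indeed, $X_S$ is open in its affine hull, and this hull contains all the points in question.

**Lemma 4.1.** *Let $\tau$ be a local description of $F=F(\sigma)$ of size $m$. Assume either that $\sigma$ is rigid and $\tau$ is polynomial, or that $\sigma$ is a facet system and $\tau$ is analytic. Put $\mathcal S=\mathcal S(\sigma)$.*

*(i) If $\tau$ is LFM, then $m\ge\chi(\mathcal S)$.*

*(ii) If $\tau$ has error bounds, then $m\ge\psi(\mathcal S)$.*

*(iii) If $\tau$ satisfies MFCQ, then $m\ge\gamma(\mathcal S)$.*

*Proof.* (i) For a nonempty $S\in\mathcal S$, consider the functions $h_a$ and the $2\times2$ minors of the matrices $(\nabla h_a,\nabla g_t)$, $t\in S$. They are finite in number, and the boundaries of their zero sets, relative to $X_S$, are nowhere dense. Choose $x_S\in X_S$ outside these boundaries. Then each of these functions that vanishes at $x_S$ vanishes on a neighborhood of $x_S$ in $X_S$.

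Color $(S,t)$ with an index $a$ given by Lemma 2.1 at the point $x_S$. Suppose that $(S,t)$ and $(S',t')$ both have color $a$, and that $S\subset S'$. The minors of $(\nabla h_a,\nabla g_t)$ vanish at $x_S$. They also vanish at $x_{S'}$: this is trivial if $S=S'$, and follows from (C) otherwise. But $\nabla h_a(x_{S'})$ is a positive multiple of $\nabla g_{t'}(x_{S'})$. Hence $\nabla g_t$ and $\nabla g_{t'}$ are parallel at $x_{S'}$, which forces $t=t'$. The coloring is therefore proper.

(ii) Let $C_t$ be the set of the indices $a$ such that $h_a$ vanishes on $F_t$. For $a\in C_t$, the gradient $\nabla h_a$ is a multiple of $\nabla g_t$ on the hypersurface $X_{\{t\}}$, and by continuity on $F_t$. Consequently,
$$s\ne t,\quad a\in C_s\cap C_t,\quad x\in F_s\cap F_t\quad\Longrightarrow\quad\nabla h_a(x)=0.\tag{4.2}$$

Fix $x\in F_t$, and let $\kappa$ be the constant of an error bound near $x$. By (C), the zero set of $h_a$ is nowhere dense in $X_{\{t\}}$ when $a\notin C_t$. So there are points $y\in X_{\{t\}}$, arbitrarily close to $x$, at which only the $h_a$ with $a\in C_t$ are active.

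For such a point, let $u=-\nabla g_t(y)/\|\nabla g_t(y)\|$. Then $\operatorname{dist}(y+\varepsilon u,F)=\varepsilon+o(\varepsilon)$ as $\varepsilon\downarrow0$. The error bound gives $\|\nabla h_a(y)\|\ge1/\kappa$ for some $a\in C_t$. Letting $y\to x$, we find $a\in C_t$ with $\nabla h_a(x)\ne0$. By (4.2), this index lies in no $C_s$ with $s\in T(x)\setminus\{t\}$. This proves (4.1).

(iii) Since MFCQ implies error bounds, the sets $C_t$ are nonempty. MFCQ also excludes zero active gradients. By (4.2), $C_s\cap C_t=\emptyset$ whenever $s\ne t$ lie in a common active set. It remains to color each $t$ with an element of $C_t$. □

**Theorem 4.1.** *Let $\sigma$ be the facet system of a full-dimensional polytope, or a rigid system with a compact solution set, and put $\mathcal S=\mathcal S(\sigma)$. The least size of a polynomial local description of $F$ is*

*(i) $\chi(\mathcal S)$, if it is required to be LFM;*

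*(ii) $\psi(\mathcal S)$, if it is required to have error bounds;*

*(iii) $\gamma(\mathcal S)$, if it is required to satisfy MFCQ.*

*In each case, the least size of a polynomial description is the same number or one more.*

*Proof.* Lemma 4.1 gives the lower bounds, and Theorem 3.1 gives the upper bound in (i).

For (ii), take sets $C_t$ satisfying (4.1), and put $h_a=\prod_{t:\,a\in C_t}g_t$. These polynomials are nonnegative on $F$. If $x\in F$ and $t\in T(x)$, then by (4.1) some $h_a$ equals $g_t$ times a polynomial that is positive at $x$. Hence the $h_a$ define $F$ near $x$, and they inherit the error bound of $\sigma$.

For (iii), use the same products, with $C_t$ consisting of the color of $t$. At each $x\in F$, the active gradients are then positive multiples of those of $\sigma$, so MFCQ holds.

The last assertion follows from Lemma 2.2. □

The worst case for all three properties occurs for the following convex sets.

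**Lemma 4.2.** *For every $f>n$ there is a rigid system of $f$ concave polynomial inequalities whose solution set is compact, and whose active sets are all the subsets of $T$ with at most $n$ elements.*

*Proof.* Choose distinct points $v_S$ on the unit sphere, one for each $n$-element subset $S$ of $T=\{1,\dots,f\}$. By Hermite interpolation there are polynomials $p_t$ such that, for each $S$, we have $p_t(v_S)=0$ if $t\in S$ and $p_t(v_S)=1$ if $t\notin S$, and the vectors $\nabla p_t(v_S)$, $t\in S$, form the canonical basis. Take $d\ge2$ with $2d\ge\deg p_t$ for all $t$, and put
$$g(x)=2-\|x\|^2-\|x\|^{2d},\qquad g_t=g+\varepsilon p_t.$$

We have $\nabla^2g(x)\preceq-2(1+\|x\|^{2d-2})I$. Hence every polynomial of degree at most $2d$ whose coefficients are close to those of $g$ is strongly concave and positive at the origin. Any system of such polynomials has a nonempty compact solution set.

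For $\varepsilon>0$ we have $v_S\in F$ and $T(v_S)=S$. The determinant of the active gradients at $v_S$ is, up to sign, a monic polynomial in $\varepsilon$, so it is nonzero for small $\varepsilon>0$. Fix such an $\varepsilon$. By the implicit function theorem, each $S$ remains an active set under small perturbations of the coefficients of the $g_t$.

We use Bertini's theorem in the following form (see Jouanolou (1983)). For all $f$-tuples of polynomials of degree at most $2d$ outside a proper algebraic subset of the coefficient space, the sets $V_S=\{z\in\mathbb C^n:g_t(z)=0,\ t\in S\}$ have these properties:

- $V_S$ is empty if $|S|>n$;
- the gradients $\nabla g_t$, $t\in S$, are linearly independent on $V_S$ if $|S|\le n$;
- $V_S$ is irreducible, of dimension $n-|S|$, if $|S|<n$.

A small real perturbation of our tuple has these properties. The resulting system is regular, so every subset of an active set is also an active set.

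Finally, let $1\le|S|<n$. A proper subvariety of $V_S$ has dimension less than $n-|S|$, so its real points cannot contain an open piece of the manifold $X_S$. Therefore a polynomial that vanishes on such a piece vanishes on $V_S$. This proves (C). □

Let $\psi_{n,f}$ be the value of $\psi$ for the family of all subsets of $\{1,\dots,f\}$ with at most $n$ elements. It is the least size of the ground set of an $(n-1)$-cover-free family with $f$ members (Kautz and Singleton (1964), Erdős et al. (1985)). We recall the standard estimates
$$\log_2f\le\psi_{n,f}\le\lceil3n^2\ln f\rceil,\qquad f>n.\tag{4.3}$$
The first holds because the sets $C_t$ must be distinct. For the second, put each $a$ in each $C_t$ independently with probability $1/n$. There are at most $f^n$ pairs $(S,t)$ with $|S|=n$, and each violates (4.1) with probability at most $\exp(-m/(en))$.

**Theorem 4.2.** *Let $f>n$, and consider all regular systems of $f$ polynomial inequalities in $\mathbb R^n$ with a compact solution set. The largest value taken by the least size of a polynomial description is*

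*(i) $n(n+1)/2$ for LFM descriptions, if $f$ is large enough in terms of $n$;*

*(ii) $\psi_{n,f}$ or $\psi_{n,f}+1$ for descriptions with error bounds;*

*(iii) $f$ for descriptions satisfying MFCQ.*

*The lower bounds $n(n+1)/2$, $\psi_{n,f}$ and $f$ all hold for one convex set defined by concave polynomials.*

*Proof.* The upper bound in (i) is Theorem 3.2. In (ii) it follows from Lemma 2.2 and the products in the proof of Theorem 4.1, whose construction does not use rigidity. In (iii) the given system is itself such a description.

For the lower bounds, apply Lemma 4.1 to the system of Lemma 4.2. For that system $\psi=\psi_{n,f}$ and $\gamma=f$. Moreover, $\chi\ge n(n+1)/2$ for large $f$, by Lemma 3.1(ii) with $b=1$ and $k=n$. □

The same orders of growth occur for linear constraints.

**Theorem 4.3.** *Every simple $n$-dimensional polytope in $\mathbb R^n$ has a polynomial LFM description of size $n(n+1)/2$. Let $n\ge4$, $r=\lfloor n/2\rfloor$, and let $f$ be large enough in terms of $n$. Then there is a simple $n$-dimensional polytope with $f$ facets whose analytic descriptions have size at least $r(r+1)$ if they are LFM, at least $\log_2f$ if they have error bounds, and at least $f$ if they satisfy MFCQ.*

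*Proof.* The first assertion is a case of Theorem 3.2. For the second we use the polar of a cyclic polytope. Identify $\mathbb R^n$ with the affine space of the univariate polynomials $p$ of degree at most $n$ with $\sum_{t=1}^fp(t)=1$. The inequalities $p(t)\ge0$, $t=1,\dots,f$, define a full-dimensional polytope. At most $n$ of them are active at any point, so the polytope is simple.

Positive multiples of $(z-s)^2(z-t)^2$ show that every set $\{s,t\}$ is an active set, including the case $s=t$. Hence there are $f$ facets, $\gamma=f$ and $\psi\ge\log_2f$.

Let $B_i=\{2i-1,2i\}$ for $i\le f/2$. If $|I|\le r$, a positive multiple of $\prod_{i\in I}(z-2i+1)(z-2i)$ belongs to the polytope and has active set $\bigcup_{i\in I}B_i$. Lemma 3.1(ii), with $b=2$ and $k=r$, gives $\chi\ge r(r+1)$. Now apply Lemma 4.1. □

**Example 4.1.** Number the edges of a polygon cyclically. The marked sets form a cycle made of the paths
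$$(\{t\},t),\quad(\{t,t+1\},t+1),\quad(\{t,t+1\},t),\quad(\{t+1\},t+1).$$
For $f$ edges the cycle has length $3f$. Thus a polygon with an odd number of edges needs exactly three polynomials in an LFM description.

For a hexagon, $\chi=2$. By the proof of Lemma 4.1(i), in a polynomial LFM local description of size two, one polynomial vanishes on the lines of the odd edges and the other on the lines of the even edges. If edges 1 and 4 are not parallel, their lines meet at a solution outside the hexagon. So the additional inequality in Theorem 4.1 is sometimes needed.

Without analytic continuation the answer is different. The next proof uses a general position argument of a kind familiar from dimension theory.

**Theorem 4.4.** *Let $\sigma$ be a regular system and $m=n$. Alternatively, let $\sigma$ be the facet system of a quasi-polyhedral set $F$ containing no line, and let $m=\Delta(F)<\infty$. Then $F$ has a $C^\infty$ description of size $m$ that satisfies MFCQ. If some point has $m$ active constraints, which is always so in the second case, then no LFM description is smaller.*

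*Proof.* The last assertion is Lemma 2.1. In both cases
$$|S|+\dim X_S\le m\qquad\text{for all }S\in\mathcal S(\sigma).\tag{4.4}$$
This is clear for a regular system. For a facet system, take an extreme point $v$ of the face $\operatorname{cl}X_S$. The normals indexed by $T(v)$ span $\mathbb R^n$, while those indexed by $S$ span a space of dimension $n-\dim X_S$. Hence $|T(v)|\ge|S|+\dim X_S$.

Write $T=\{1,2,\dots\}$. By induction on $t$ we construct $C^\infty$ functions $\varphi_{t,1},\dots,\varphi_{t,m}$, with associated closed sets
$$Z_{t,a}=\{x\in F_t:\varphi_{t,a}(x)=\max_b\varphi_{t,b}(x)\},$$
that satisfy the following conditions.

(a) $Z_{s,a}\cap Z_{t,a}=\emptyset$ for all $s<t$ and all $a$.

(b) For any $S\in\mathcal S(\sigma)$ and any nonempty sets $C_1,\dots,C_t\subset\{1,\dots,m\}$, the set
$$\{x\in X_S:\varphi_{s,a}(x)=\varphi_{s,b}(x)\ \text{ for all }s\le t\text{ and }a,b\in C_s\}$$
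is either empty or a submanifold of $X_S$ of codimension $\sum_{s\le t}(|C_s|-1)$.

Suppose that this has been done for the indices less than $t$. Let $x\in F_t$ and $S=T(x)$. For $s\in S$ with $s<t$, put $C_s=\{a:x\in Z_{s,a}\}$. Condition (b), with singletons for the other indices, gives $\sum(|C_s|-1)\le\dim X_S$. There are at most $|S|-1$ such indices $s$. By (4.4), the union of their sets $C_s$ has at most $m-1$ elements. Therefore the open sets $O_a=\mathbb R^n\setminus\bigcup_{s<t}Z_{s,a}$ cover $F_t$.

Choose $C^\infty$ functions $\rho_a\ge0$, supported in $O_a$, whose sum is $1$ on $F_t$. Put $\varphi_{t,a}=\rho_a+\xi_a$, with constants $\xi_a\in(0,1/m)$. On $F_t$ the largest of these functions exceeds $1/m$, whereas $\varphi_{t,a}<1/m$ outside $O_a$. This gives (a). Condition (b) holds for almost every choice of the $\xi_a$. To see this, apply Sard's theorem to the maps $(\rho_a-\rho_b)_{a\in C_t\setminus\{b\}}$, with $b\in C_t$, on the countably many manifolds of the preceding step. The induction is complete.

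For fixed $a$, the sets $Z_{t,a}$ are closed, pairwise disjoint and locally finite. Choose $C^\infty$ functions $\beta_{t,a}$ with values in $[0,1]$ and equal to $1$ near $Z_{t,a}$, whose supports are pairwise disjoint and locally finite for fixed $a$. Put
$$h_a=1+\sum_t\beta_{t,a}(g_t-1).$$
On $F$ we have $h_a\ge0$. Equality at $x$ means that $\beta_{t,a}(x)=1$ and $g_t(x)=0$ for some $t$. In that case $\nabla\beta_{t,a}(x)=0$, so $\nabla h_a(x)=\nabla g_t(x)$. Conversely, each $x\in F_t$ lies in some $Z_{t,a}$, and then $h_a=g_t$ near $x$. Thus the $h_a$ form a local description, on some open set $U$, that satisfies MFCQ.

Finally, take a $C^\infty$ function $\omega$ with values in $[0,1]$, equal to $1$ near $F$ and to $0$ outside $U$. Replacing $h_1$ by $\omega h_1-(1-\omega)$ gives a description of $F$. □

## 5 An application to semi-infinite programming

Consider the problem
$$(P)\qquad\inf c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ \ t\in T,$$
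and assume that its feasible set $F\ne\mathbb R^n$ is full-dimensional and quasi-polyhedral. The latter holds for every locally polyhedral system (Anderson et al. (1998)). If $\tau$ is an LFM description of $F$, then, for every $c$, a point $x\in F$ is optimal if, and only if, $c\in A(\tau,x)$. Such a description turns $(P)$ into a program with finitely many constraints whose KKT points are exactly its optimal solutions.

If $F$ contains no line, Theorem 4.4 and Lemma 2.1 show that a $C^\infty$ reduction of this kind exists precisely when $\Delta(F)<\infty$. For an analytic reduction, the behavior of $F$ at infinity also matters.

**Theorem 5.1.** *A full-dimensional quasi-polyhedral set $F\ne\mathbb R^n$ has a finite LFM description by functions analytic on $\mathbb R^n$ if, and only if, the following two conditions hold:*

*(i) $k=\Delta(F)$ is finite;*

*(ii) each bounded set meets only finitely many of the hyperplanes spanned by the facets of $F$.*

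*In that case $k(k+1)/2+1$ inequalities suffice.*

*Proof.* Let $\tau$ be such a description. Lemma 2.1 gives (i). Discard the functions of $\tau$ that are identically zero, and let $h$ be the product of the others. Then $h$ vanishes on the boundary of $F$, and hence on every facet hyperplane. Choose $z$ with $h(z)\ne0$.

If (ii) fails, there are distinct facet hyperplanes $H_j$ that converge to a hyperplane $H$. Choose a line through $z$ that is not parallel to $H$ and misses all the sets $H_i\cap H_j$, $i\ne j$. This is possible because the excluded directions lie in countably many hyperplanes. On this line, the zeros of $h$ have a finite accumulation point. Hence $h(z)=0$, a contradiction.

Conversely, assume (i) and (ii). After a translation, $0\in\operatorname{int}F$, and the facet system can be written as $\{1-u_t'x\ge0,\ t=1,2,\dots\}$. If it is infinite, (ii) means that $u_t\to0$. Put $g_t(x)=E_t(u_t'x)$, where
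$$E_t(z)=(1-z)\exp\Big(z+\frac{z^2}2+\dots+\frac{z^t}t\Big)$$
is the Weierstrass factor. The classical estimate $|E_t(z)-1|\le|z|^{t+1}$, valid for $|z|\le1$, shows that the system $\{g_t\ge0\}$ is summable. It has the same solution set, active sets and active cones as the facet system.

Theorem 3.1 and Lemma 3.1(i) now give an analytic LFM local description of size $k(k+1)/2$, on some open set $U\supset F$. By Whitney (1934), every continuous function on $\mathbb R^n$ can be uniformly approximated by analytic ones. Hence there is an analytic function that is positive on $F$ and negative outside $U$. Adding the corresponding inequality completes the description. □

**Example 5.1.** The inequalities $2^{-j}x+2^jy\ge2$, $j\in\mathbb Z$, define a quasi-polyhedral set circumscribed about a branch of the hyperbola $xy=1$. This is a discrete version of Example 3.1 in Puente and Vera de Serio (1999). By Theorem 4.4, the set has an LFM description by two $C^\infty$ inequalities. It has no finite analytic LFM description, because the lines of its edges accumulate at the coordinate axes.

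**Example 5.2.** Consider in $\mathbb R^4$ the system
$$t^4+x_4t^3+x_3t^2+x_2t+x_1\ge0,\qquad t=1,2,\dots$$
Its solutions are the monic quartics that are nonnegative on the positive integers. On any bounded set, all but finitely many of the inequalities are strict, and at most four are active at any point. The quartics $(z-s)^2(z-t)^2$ show that each inequality defines a facet and that any two facets meet.

By Theorem 5.1, the solution set has an analytic LFM description of size 11. On the other hand, (4.1) would require infinitely many distinct sets $C_t$. By Lemma 4.1, no finite analytic description has error bounds or satisfies MFCQ. Thus, of the three qualifications, only the LFM property can be kept in a finite analytic reformulation of this system.
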